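\documentclass[final,3p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,stmaryrd,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\jump}[1]{\llbracket#1\rrbracket}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Loss}{\mathrm{Loss}}
\newcommand{\dn}{\partial_{\mathbf n}}

\begin{document}
\begin{frontmatter}
\title{An elementary proof of the convergence of physics-informed neural networks for elliptic interface problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Physics-informed neural networks (PINNs) are widely used for problems with discontinuous coefficients. For linear second-order elliptic interface problems, Wu, Zhu, Tang and Lu proved that the minimizers of a gradient-enhanced, Lipschitz regularized loss converge almost surely to the solution in $H^2$ on each subdomain. However, their argument passes through Voronoi cells, two auxiliary boundary value problems, fractional trace spaces and the regularity theory of transmission problems. In this paper, we give a short proof that uses none of these. Counting the samples in fixed cells shows that the residuals tend to zero. An integration by parts then shows that the minimizers form a Cauchy sequence, and its limit is the solution. With $m$ interior samples in dimension $d$, the same argument gives the $H^2$ error bound $\mathcal O(m^{-1/d}\log m)$.
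\end{abstract}

\begin{keyword}
Elliptic interface problems; Physics-informed neural networks; Convergence analysis; Integration by parts.
\end{keyword}
\end{frontmatter}

\section{Introduction}
A physics-informed neural network (PINN) \cite{raissi} approximates the solution of a partial differential equation by minimizing its residual at finitely many points. Since no mesh is needed, the method is attractive for interface problems, in which the coefficients and the solution jump across a curved surface. A common choice is to train one network on each side of the surface and to put the jump conditions into the loss. The basic theoretical question is whether the trained networks approach the solution as more points are sampled.

Shin, Darbon and Karniadakis \cite{shin} answered this question for linear elliptic and parabolic equations without interfaces, using a H\"older regularized loss. Their approach was carried over to fully nonlinear equations in \cite{arakelyan}, and other convergence theories are developed in \cite{bonito,doumeche}. The recent work \cite{mukherjee} deduces convergence when the networks are known to lie in a compact set and a unique solution is known to exist. For interface problems, Wu, Zhu, Tang and Lu \cite[Theorem 4.1]{wu} added tangential derivatives of the boundary and jump residuals to the loss of \cite{shin}, and obtained almost sure convergence in the piecewise $H^2$ norm. Later, \cite{hu} and \cite{luo} derived $L^2$ error bounds for randomized and for domain-adapted networks, respectively. Both take the piecewise $H^2$ theory of the interface problem as known.

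However, the proof in \cite{wu}, which is the only proof of that theorem known to us, is long and rests on substantial outside results. Its Lemmas 6.1--6.3 compare the expected and empirical losses on Voronoi cells, with the help of a covering lemma from \cite{shin}. Its Lemma 6.4 removes the boundary and jump data by solving a harmonic and a biharmonic problem with data in $H^{3/2}$ and $H^{1/2}$, and then quotes the existence and $H^2$ regularity theorem for homogeneous jump conditions.

We show that the structure of the loss makes these tools unnecessary. The tangential derivatives that it contains are exactly the terms that appear when $a(|\nabla^2w|^2-(\Delta w)^2)$ is integrated by parts on the two sides of the interface, $a$ being the diffusion coefficient. We apply this to the difference $w$ of two networks, which is regular by assumption, so that nothing has to be known in advance about the solution. The contributions of this paper are the following:
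\begin{itemize}
\item We prove the whole of \cite[Theorem 4.1]{wu}, including the existence of the solution, from two short lemmas. Apart from calculus and basic properties of $H^1$ and $H^2$, they use only Rellich's theorem, Markov's inequality and the Borel--Cantelli lemma.
\item At no extra cost, we obtain the rate $m^{-1/d}\log m$, where the estimates of \cite{wu} give $m^{-1/(2d)}$.
\end{itemize}

The individual devices are not new. The comparison of a minimizer with a reference network and the use of small cells come from \cite{shin,wu}, and the tail bound for cell counts is Chernoff's. The integral identity between the Hessian and the Laplacian is classical; see Reilly \cite{reilly} and Grisvard \cite[Section 3.1]{grisvard}. Identities of this kind were applied to homogeneous transmission conditions by Costabel, Dauge and Nicaise \cite{cdn} and by Lauren\c{c}ot and Walker \cite{lw}. A version with tangential derivatives of jumps across flat faces underlies the discontinuous Galerkin method of Smears and S\"uli \cite{smears}. Lower-order terms are removed by the usual compactness--uniqueness argument.

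Section \ref{sec:prelim} fixes the notation and the problem, and Section \ref{sec:method} describes the loss. The theorem is stated in Section \ref{sec:main} and proved in Section \ref{sec:proofs}. Section \ref{sec:summary} is a summary. As the method itself is unchanged, we refer to \cite[Section 5]{wu} for numerical experiments.

\section{Preliminaries}\label{sec:prelim}
\subsection{Notations}
Throughout, $d\ge2$ and $|\cdot|$ is the Euclidean norm. For a domain or hypersurface $E\subset\R^d$, we write $\norm{\cdot}_E$ for the $L^2$ norm with respect to volume or surface measure, and
\[
[v]_E=\sup_{x\ne y\in E}\frac{\norm{v(x)-v(y)}_\infty}{\norm{x-y}_\infty}.
\]
The class $C^{k,L}$ consists of the $C^k$ functions with Lipschitz $k$-th derivatives. The Hessian of $v$ is $\nabla^2v$, and $A\lesssim B$ means that $A\le CB$ with a constant $C$ independent of the sample sizes and of the function being estimated.

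Let $S$ be a smooth closed hypersurface with unit normal $\nu$, tangential gradient $\nabla_S$ and Laplace--Beltrami operator $\Delta_S$. If $v$ is $C^2$ up to $S$ and $t$ is a tangent vector, then on $S$
\begin{equation}\label{eq:calculus}
t\cdot\nabla_S\partial_\nu v=\nabla^2v(t,\nu)+\nabla v\cdot\partial_t\nu,
\qquad
\Delta v=\nabla^2v(\nu,\nu)+\Delta_Sv+(\operatorname{div}_S\nu)\,\partial_\nu v .
\end{equation}
Also, $\int_S\nabla_S\sigma\cdot\nabla_Sv=-\int_S\sigma\,\Delta_Sv$ for every Lipschitz function $\sigma$ on $S$.

Fix a finite atlas $\{\phi_l\}$ of $S$ and a subordinate smooth partition of unity $\{\eta_l\}$. The vectors $D_Sv$ and $D_S^2v$ list the first and the second coordinate derivatives of the functions $\eta_lv$, each taken in its own chart. Since $v=\sum_l\eta_lv$,
\begin{equation}\label{eq:charts}
\norm{\nabla_Sv}_S\lesssim\norm{(v,D_Sv)}_S,
\qquad
\norm{\Delta_Sv}_S\lesssim\norm{(v,D_Sv,D_S^2v)}_S .
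\end{equation}
Any other convention that satisfies \eqref{eq:charts}, such as differentiation along a regular parametrization of a curve, serves equally well. The formula printed in \cite{wu} adds up the contributions of the charts; that variant is treated in Remark \ref{rem:sum}.

\subsection{Neural networks}
A feed-forward network is a composition of affine maps and componentwise activation functions, such as $\tanh$. A hypothesis space is the set of functions realized by one architecture as its parameters vary. The architecture may depend on the sample sizes, and it enters the analysis only through Assumption \ref{ass:networks}.

\subsection{Elliptic interface problems}
Let $\Omega$ and $\Omega_1$ be smooth bounded domains in $\R^d$ with $\overline\Omega_1\subset\Omega$. Put $\Gamma=\partial\Omega_1$ and $\Omega_2=\Omega\setminus\overline\Omega_1$, and let $\mathbf n$ be the unit normal on $\Gamma$ pointing into $\Omega_2$. For a pair $u=(u_1,u_2)$ of functions on $\Omega_1$ and $\Omega_2$, set
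\[
\mathcal L_iu_i=-\nabla\cdot(a_i\nabla u_i)+b_iu_i,\qquad
\jump{u}=u_2-u_1,\qquad
\jump{a\dn u}=a_2\dn u_2-a_1\dn u_1 ,
\]
the jumps being taken on $\Gamma$. The interface problem is
\begin{equation}\label{eq:problem}
\mathcal Pu:=\big(\mathcal L_1u_1,\ \mathcal L_2u_2,\ u_2|_{\partial\Omega},\ \jump{u},\ \jump{a\dn u}\big)=(f_1,f_2,g,\varphi,\psi).
\end{equation}
It is posed in $X=H^2(\Omega_1)\times H^2(\Omega_2)$, the space denoted by $H^2(\Omega_1)\cap H^2(\Omega_2)$ in \cite{wu}. We write $\norm{\cdot}_1$ for the norm of $H^1(\Omega_1)\times H^1(\Omega_2)$.

The conditions on the coefficients are left implicit in \cite{wu}, where they enter through the regularity theorem quoted. We take them in the following form throughout: \emph{$a_i$ is Lipschitz and positive on $\overline\Omega_i$, $b_i$ is bounded, and $\mathcal P$ is injective on $X$.} Injectivity is automatic in the standard case $b_i\ge0$. Indeed, if $\mathcal Pw=0$, then $w\in H_0^1(\Omega)$ and Green's formula gives $\sum_i\int_{\Omega_i}(a_i|\nabla w_i|^2+b_iw_i^2)=0$, so $w=0$. For other $b_i$, injectivity is necessary for a solution to be unique. By the trace theorem, $\mathcal P$ is a bounded linear map from $X$ to
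\[
Y=L^2(\Omega_1)\times L^2(\Omega_2)\times L^2(\partial\Omega)\times L^2(\Gamma)\times L^2(\Gamma).
\]

\section{Neural network methods for elliptic interface problems}\label{sec:method}
The gradient-enhanced loss of \cite{wu} has one term for each component of \eqref{eq:problem}. The $j$-th term compares a linear expression $\mathcal A_ju$ with data $F_j$ on a set $E_j$ of dimension $k_j$:
\begin{center}
\begin{tabular}{cccccc}
\toprule
$j$ & index in \cite{wu} & $E_j$ & $k_j$ & $\mathcal A_ju$ & $F_j$\\
\midrule
1 & $r_1$ & $\Omega_1$ & $d$ & $\mathcal L_1u_1$ & $f_1$\\
2 & $r_2$ & $\Omega_2$ & $d$ & $\mathcal L_2u_2$ & $f_2$\\
3 & $b$ & $\partial\Omega$ & $d-1$ & $(u_2,D_{\partial\Omega}u_2,D^2_{\partial\Omega}u_2)$ & $(g,D_{\partial\Omega}g,D^2_{\partial\Omega}g)$\\
4 & $\Gamma_D$ & $\Gamma$ & $d-1$ & $(\jump{u},D_\Gamma\jump{u},D_\Gamma^2\jump{u})$ & $(\varphi,D_\Gamma\varphi,D_\Gamma^2\varphi)$\\
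5 & $\Gamma_N$ & $\Gamma$ & $d-1$ & $(\jump{a\dn u},D_\Gamma\jump{a\dn u})$ & $(\psi,D_\Gamma\psi)$\\
\bottomrule
\end{tabular}
\end{center}
On $E_j$ we draw $m_j$ iid points from a distribution $\mu_j$, and we denote their empirical probability measure by $\hat\mu_j$. The two interface terms share their distribution and their points. Given fixed weights $\lambda_j>0$ and regularization weights $\lambda_j^R$, the empirical loss and its Lipschitz regularization are
\begin{equation}\label{eq:loss}
\Loss^{\mathrm{PINN}}_{\bm m}(u)=\sum_{j=1}^5\lambda_j\norm{\mathcal A_ju-F_j}^2_{L^2(\hat\mu_j)},
\qquad
\Loss_{\bm m}(u)=\Loss^{\mathrm{PINN}}_{\bm m}(u)+\sum_{j=1}^5\lambda_j^R\,[\mathcal A_ju]_{E_j}^2 .
\end{equation}
Positivity of the $\lambda_j$ is needed in \cite{wu} as well, since a zero weight deletes one of the conditions in \eqref{eq:problem}. The sample sizes $\bm m=(m_j)$ are indexed by $m=m_1\to\infty$, and we abbreviate
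\[
h_j=m_j^{-1/k_j},\qquad h=\max_jh_j,\qquad M=\max_jm_j^{d/k_j}.
\]

\section{Main results}\label{sec:main}
The next two assumptions are Assumptions 4.1 and 4.2 of \cite{wu} in the present notation.

\begin{assumption}[Random sampling]\label{ass:sampling}
For each $j$ there are constants $c_j,C_j>0$ with the following properties.
\begin{enumerate}
\item $\mu_j$ has a density with positive infimum with respect to volume or surface measure on $E_j$.
\item For all small $\epsilon>0$, the set $E_j$ has a finite partition into cells $Q$, each contained in a cube of side $\epsilon$ and satisfying $\mu_j(Q)\ge c_j\epsilon^{k_j}$.
\item Balls of radius $\epsilon$ centered in $E_j$ have $\mu_j$-measure at most $C_j\epsilon^{k_j}$.
\end{enumerate}
\end{assumption}
The third item only supplies the constants $C_j$ that appear in the weights below. The proof does not use it.

\begin{assumption}[Interface problem and hypothesis space]\label{ass:networks}
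Let $\mathcal H_{\bm m}=\mathcal H_{1,\bm m}\times\mathcal H_{2,\bm m}$ be the set of admissible pairs of networks.
\begin{enumerate}
\item $f_i\in C^{0,L}(\Omega_i)$, $g\in C^{2,L}(\partial\Omega)$, $\varphi\in C^{2,L}(\Gamma)$ and $\psi\in C^{1,L}(\Gamma)$. Thus every $F_j$ is Lipschitz.
\item $\mathcal H_{\bm m}\subset W:=C^{2,L}(\overline\Omega_1)\times C^{2,L}(\overline\Omega_2)$, and every $\mathcal A_ju$ with $u\in\mathcal H_{\bm m}$ is Lipschitz.
\item There are $\hat u_m\in\mathcal H_{\bm m}$ with $\Loss^{\mathrm{PINN}}_{\bm m}(\hat u_m)=\mathcal O(M^{-1/2-1/d})$.
\item These networks satisfy $\sup_m[\mathcal A_j\hat u_m]_{E_j}<\infty$ for each $j$.
\end{enumerate}
\end{assumption}
It suffices that the last two items hold almost surely, with constants that may depend on the outcome.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{ass:sampling} and \ref{ass:networks} hold, together with one of the following conditions:
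\begin{enumerate}
\item[(a)] $m_j\gtrsim m^{k_j/d}$ for each $j$, with any dependence between the samples used for different $m$;
\item[(b)] $m_j\to\infty$ for each $j$, and the samples on $E_j$ are the first $m_j$ terms of one iid sequence.
\end{enumerate}
Define
\[
C_{\bm m}=3\max_j\frac{C_j}{c_j}\,d^{k_j/2}m_j^{1/2},
\qquad
\hat\lambda_j^R=3\lambda_j\,d\,c_j^{-2/k_j}\,\frac{h_j}{C_{\bm m}},
\]
and choose weights with $\lambda_j^R\ge\hat\lambda_j^R$ and $\max_j\lambda_j^R=\mathcal O(\max_j\hat\lambda_j^R)$. Let $u_m$ minimize $\Loss_{\bm m}$ over $\mathcal H_{\bm m}$. Then:
\begin{itemize}
\item Problem \eqref{eq:problem} has exactly one solution $u^*\in X$.
\item Almost surely, $u_m\to u^*$ in $H^2(\Omega_1)\times H^2(\Omega_2)$. More precisely, $\norm{u_m-u^*}_X=\mathcal O(h|\log h|)$, which in case (a) is $\mathcal O(m^{-1/d}\log m)$.
\end{itemize}
\end{theorem}

\begin{remark}
In \cite{wu} the sample sizes are related by $m_j=\mathcal O(m^{k_j/d})$, and these relations are used in both directions; see the first line of the proof of Lemma 6.3 there. That setting is contained in case (a). Some growth of every $m_j$ is indispensable because, for example, a bounded number of boundary samples cannot determine $g$. Case (b) shows that for nested samples any growth is enough. As in \cite[Remark 3]{wu}, minimality is used only through the inequality $\Loss_{\bm m}(u_m)\le\Loss_{\bm m}(\hat u_m)$.
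\end{remark}

\section{Proofs}\label{sec:proofs}
The first lemma passes from the samples to the whole of $E_j$. It holds for all Lipschitz functions at once, so it applies to functions that depend on the samples.

\begin{lemma}\label{lem:sampling}
Let Assumption \ref{ass:sampling} and one of the conditions (a), (b) hold, and fix $j$ and $N$. Almost surely, for all large $m$, every Lipschitz function $r:E_j\to\R^N$ satisfies
\[
\norm{r}_{E_j}^2\lesssim\norm{r}^2_{L^2(\hat\mu_j)}+(h_j\log h_j)^2\,[r]^2_{E_j}.
\]
\end{lemma}
\begin{proof}
Write $n=m_j$, which is large, and take the partition of Assumption \ref{ass:sampling} with $c_j\epsilon^{k_j}=32n^{-1}\log n$. It has at most $n$ cells, and $\epsilon\lesssim h_j|\log h_j|$. The number $Z$ of samples in a cell $Q$ is binomial with mean $z=n\mu_j(Q)\ge32\log n$. By Markov's inequality and $1-e^{-1}>5/8$,
\[
\mathbb P(Z\le z/2)\le e^{z/2}\,\mathbb E e^{-Z}=e^{z/2}\big(1-(1-e^{-1})z/n\big)^n\le e^{-z/8}\le n^{-4}.
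\]
Hence, outside an event of probability at most $n^{-3}$,
\begin{equation}\label{eq:share}
\mu_j(Q)\le2\hat\mu_j(Q)\quad\text{for every cell }Q.
\end{equation}
In case (a) these probabilities are summable over $m$, because $n\gtrsim m^{1/2}$. In case (b) there is one event for each $n$, and they are summable over $n$. By the Borel--Cantelli lemma, almost surely \eqref{eq:share} holds for all large $m$.

For $x,y\in Q$ we have $|r(x)|^2\le2|r(y)|^2+C\epsilon^2[r]_{E_j}^2$. Average over the samples $y$ in $Q$, integrate in $x$ and use \eqref{eq:share}:
\[
\int_Q|r|^2\,d\mu_j\le4\int_Q|r|^2\,d\hat\mu_j+C\epsilon^2[r]_{E_j}^2\,\mu_j(Q).
\]
Summing over $Q$ proves the lemma, since the density of $\mu_j$ is bounded below.
\end{proof}

The second lemma controls a regular function by its residuals. For $w\in W$, put
\[
T(w)=\norm{\Delta_{\partial\Omega}w_2}_{\partial\Omega}+\norm{\Delta_\Gamma\jump{w}}_\Gamma+\norm{\nabla_\Gamma\jump{a\dn w}}_\Gamma .
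\]

\begin{lemma}\label{lem:stability}
For every $\theta>0$ there is a constant $K_\theta$ such that
\[
\norm{w}_X\le K_\theta\norm{\mathcal Pw}_Y+\theta\,T(w)\qquad\text{for all }w\in W.
\]
\end{lemma}
\begin{proof}
Set $\tau^2=\norm{w}_1\norm{w}_X$. Fix $i$, write $v=w_i$ and $S=\partial\Omega_i$, and extend the outer normal $\nu$ of $\Omega_i$ to a smooth field on $\overline\Omega_i$. The divergence theorem for $|\nabla v|^2\nu$ gives
\begin{equation}\label{eq:trace}
\norm{\nabla v}_S\lesssim\tau .
\end{equation}
The field $G=(\nabla^2v)\nabla v-(\Delta v)\nabla v$ is Lipschitz, and $\nabla\cdot G=|\nabla^2v|^2-(\Delta v)^2$ because the third derivatives cancel. On $S$, substituting $\nabla v=\nabla_Sv+(\partial_\nu v)\nu$ and then using \eqref{eq:calculus}, we find
\begin{align*}
a_i\,G\cdot\nu
&=a_i\nabla^2v(\nabla_Sv,\nu)-a_i\partial_\nu v\,\big(\Delta v-\nabla^2v(\nu,\nu)\big)\\
&=\nabla_Sv\cdot\nabla_S(a_i\partial_\nu v)-a_i\partial_\nu v\,\Delta_Sv+\mathcal O(|\nabla v|^2),
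\end{align*}
where the remainder collects the terms in which $\nu$ or $a_i$ is differentiated. Apply the divergence theorem to $a_iG$, and integrate the first term above by parts on $S$. By \eqref{eq:trace} and $\int_{\Omega_i}|\nabla a_i\cdot G|\lesssim\tau^2$, the result is
\begin{equation}\label{eq:identity}
\int_{\Omega_i}a_i\big(|\nabla^2w_i|^2-(\Delta w_i)^2\big)=-2\int_Sa_i\partial_\nu w_i\,\Delta_Sw_i+\mathcal O(\tau^2).
\end{equation}

Now add \eqref{eq:identity} for $i=1,2$. On $\Gamma$ we have $\nu=\mathbf n$ for $i=1$ and $\nu=-\mathbf n$ for $i=2$. With $\sigma_i=a_i\dn w_i$, the interface therefore contributes twice
\[
\int_\Gamma\big(\sigma_2\Delta_\Gamma w_2-\sigma_1\Delta_\Gamma w_1\big)
=\int_\Gamma\big(\sigma_1\,\Delta_\Gamma\jump{w}-\nabla_\Gamma w_2\cdot\nabla_\Gamma\jump{a\dn w}\big).
\]
By the Cauchy--Schwarz inequality and \eqref{eq:trace}, both this integral and the one over $\partial\Omega$ are $\mathcal O(\tau\,T(w))$. Moreover, $a_i\Delta w_i=-\mathcal L_iw_i-\nabla a_i\cdot\nabla w_i+b_iw_i$ and $\norm{w}_1\le\tau$, so $\norm{\Delta w_i}_{\Omega_i}\lesssim\norm{\mathcal Pw}_Y+\tau$. As the $a_i$ have a positive lower bound,
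\begin{equation}\label{eq:apriori}
\norm{w}_X^2\lesssim\norm{\mathcal Pw}_Y^2+\tau\,T(w)+\tau^2 .
\end{equation}

Suppose that the lemma fails for some $\theta$. Then there are $w^n\in W$ with $\norm{w^n}_X=1$, $\norm{\mathcal Pw^n}_Y\le1/n$ and $T(w^n)\le1/\theta$. A subsequence converges weakly in $X$ and, by Rellich's theorem, strongly in $\norm{\cdot}_1$. Its limit lies in the kernel of the bounded operator $\mathcal P$, so it is zero. Thus $\tau\to0$ along the subsequence. The right side of \eqref{eq:apriori} then tends to $0$ while the left side equals $1$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix an outcome for which Assumption \ref{ass:networks} and the conclusion of Lemma \ref{lem:sampling}, for each $j$, hold. Constants may depend on this outcome, and $m$ is taken large. The definitions give
\[
m^{1/2}\lesssim C_{\bm m}\lesssim M^{1/2},\qquad M^{-1/d}\le h,\qquad h_j/C_{\bm m}\lesssim\lambda_j^R\lesssim h/C_{\bm m}.
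\]
Consequently,
\[
\Loss_{\bm m}(u_m)\le\Loss_{\bm m}(\hat u_m)\lesssim M^{-1/2-1/d}+h/C_{\bm m}\lesssim h/C_{\bm m}.
\]
Each term of \eqref{eq:loss} is nonnegative and so obeys the same bound. Since $1/C_{\bm m}\lesssim m^{-1/2}\le h$ and $F_j$ is Lipschitz, the residuals $r_{j,m}=\mathcal A_ju_m-F_j$ satisfy
\begin{equation}\label{eq:residuals}
\norm{r_{j,m}}^2_{L^2(\hat\mu_j)}\lesssim h^2,\qquad[r_{j,m}]^2_{E_j}\lesssim h/h_j .
\end{equation}
Put $\delta_m=h|\log h|$, which tends to zero. The function $t(\log t)^2$ increases for small $t>0$, so Lemma \ref{lem:sampling} yields
\begin{equation}\label{eq:small}
\norm{r_{j,m}}_{E_j}^2\lesssim h^2+h\,h_j(\log h_j)^2\lesssim\delta_m^2 .
\end{equation}

Apply Lemma \ref{lem:stability} with $\theta=1$ to $w=u_m-u_{m'}\in W$. The data cancel in $\mathcal A_jw=r_{j,m}-r_{j,m'}$, and \eqref{eq:charts} gives
\begin{equation}\label{eq:cauchy}
\norm{u_m-u_{m'}}_X\lesssim\norm{\mathcal Pw}_Y+T(w)\lesssim\sum_j\norm{\mathcal A_jw}_{E_j}\lesssim\delta_m+\delta_{m'} .
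\end{equation}
Hence $u_m$ converges in $X$ to some $u^*$. By \eqref{eq:small}, $\mathcal Pu_m\to(f_1,f_2,g,\varphi,\psi)$ in $Y$, so $u^*$ solves \eqref{eq:problem}. As $\mathcal P$ is injective, $u^*$ is the only solution, and in particular it does not depend on the outcome. Letting $m'\to\infty$ in \eqref{eq:cauchy} gives the rate.
\end{proof}

\begin{remark}\label{rem:sum}
Suppose that $D_S$ and $D_S^2$ are defined by summing over the charts, as printed in \cite[Section 2.1]{wu}. First derivatives from different charts may then cancel, so the first inequality in \eqref{eq:charts} can fail. For the sample sizes $m_j\asymp m^{k_j/d}$ of \cite{wu}, existence and convergence still follow from the proof above, in which only \eqref{eq:cauchy} has to be replaced.

Indeed, the pure second derivatives in $D_S^2v$ add up to $\Lambda v=\sum_l\Delta_{\phi_l}(\eta_lv)$, where $\Delta_{\phi_l}$ is the coordinate Laplacian of the $l$-th chart. The operator $\Lambda$ is elliptic because $\eta_l\ge0$ and $\sum_l\eta_l=1$. The interior estimate for elliptic operators with smooth coefficients \cite[Section 6.3.1]{evans}, applied in charts, reads $\norm{v}_{H^2(S)}\lesssim\norm{\Lambda v}_S+\norm{v}_S$. So the second inequality in \eqref{eq:charts} remains true. Next, $h/h_5$ is bounded, so by \eqref{eq:residuals} the flux jumps $\jump{a\dn u_m}$ are uniformly Lipschitz. Together with \eqref{eq:small}, these facts bound $T(u_m-u_{m'})$ by a constant $B$, while $\mathcal P(u_m-u_{m'})\to0$. Lemma \ref{lem:stability} gives $\limsup_{m,m'\to\infty}\norm{u_m-u_{m'}}_X\le\theta B$ for every $\theta>0$, and $(u_m)$ is again a Cauchy sequence.
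\end{remark}

\section{Summary}\label{sec:summary}
We have given an elementary proof of the theorem of Wu, Zhu, Tang and Lu on the $H^2$ convergence of PINNs for elliptic interface problems. Eventually every cell receives at least half of its expected number of samples, and this forces the residuals of the minimizers to zero. An integration by parts, weighted by the diffusion coefficient, turns small residuals into the Cauchy property. The existence of the solution, the convergence and a rate then follow together.

As in \cite{wu}, the approximation power of the networks is a hypothesis, and the error of the optimizer is not analyzed. We also do not know whether the rate $m^{-1/d}\log m$ is sharp under these assumptions.

\end{document}
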